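# A Short Proof for Near-Optimal Online Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Blum and Hartline [5] that, for every $\beta>1$, a truthful online auction with no knowledge of the range of bids can earn $\mathrm{OPT}/\beta-O(h)$, where OPT is the best single-price profit and $h$ is the highest bid. We give an auction defined by one formula and analyze it by telescoping one inequality about its mean offer. This yields the whole theorem at once, including the unknown range and the refined dependence on $\beta$. The same inequality reduces the additive loss of [5] for the *online posted-price* problem from $O(h\log\log h)$ to $O(h)$.

## 1 Introduction

In the *online auction* problem of Bar-Yossef, Hildrum, and Wu [4], a seller with unlimited supply meets $n$ bidders in sequence. Each wants one unit and must be dealt with before the next appears. The auction is *truthful* as long as no bidder's own bid affects the price that bidder is offered. This leads to the following model.

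**Definition 1. (Online Auction)** *For $i=1,\dots,n$:*

1. *The seller draws a price $z_i$ from a distribution determined by $b_1,\dots,b_{i-1}$.*
2. *The bid $b_i>0$ is revealed.*
3. *Bidder $i$ buys and pays $z_i$ if $z_i\le b_i$, and pays nothing otherwise.*

Bids of zero can be ignored. Write $h=\max_i b_i$ and $\mathrm{OPT}=\max_k k\,b_{(k)}$, where $b_{(k)}$ is the $k$th highest bid. The seller is given neither $n$ nor any bound on the bids.

Blum, Kumar, Rudra, and Wu [6] obtained expected profit $\mathrm{OPT}/\beta-O(h\log\log h)$ for bids in a known range $[1,h]$. The main theorem of Blum and Hartline [5, Theorems 3.1 and 4.1] removes both the $\log\log h$ and the need to know the range: for every $\beta>1$ there are a constant $\gamma$ and an online auction with expected profit at least $\mathrm{OPT}/\beta-\gamma h$ on every input. A further argument [5, Section 3.1] gives $\gamma=O(\frac1\epsilon\log\frac1\epsilon)$ for $\beta=1+\epsilon$.

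We prove this guarantee with a different auction. For each $0<\epsilon\le1$, its expected profit on every input is at least
$$e^{-2\epsilon}\,\mathrm{OPT}-\frac h\epsilon\Big(1+\ln\frac1\epsilon\Big).$$
The proof uses no earlier result, and its only tool is $e^x\ge1+x$.

Section 2 describes the earlier proofs and what we borrow from them. Section 3 contains the auction and the entire proof, and can be read on its own. Section 4 carries the argument over to posted prices, and Section 5 concludes.

## 2 Earlier Proofs from Expert Advice

Earlier proofs round prices to a geometric grid and regard each grid point as an expert. The obstacle is that the usual bound for $K$ experts loses $h\log K$, while a grid on $[1,h]$ has $K=\Theta(\log h)$ points.

Blum and Hartline overcome this with the perturbed-leader method of Kalai and Vempala [9], giving each price a random head start proportional to that price. Their proof has four parts:

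1. a coupling that exposes the coin flips in an adaptive order, to show that the leader is stable (see [8] for a recent exposition);
2. a geometric series bounding the head starts;
3. a grouping of prices into dyadic blocks, to improve $1/\epsilon^2$ to $\frac1\epsilon\log\frac1\epsilon$;
4. a second auction that extends the grid in both directions, and a charging argument comparing it with the first.

The work closest to ours is that of Bubeck, Devanur, Huang, and Niazadeh [7]; see also [10]. Their multi-scale multiplicative weights algorithm divides the gains of expert $j$ by its range $c_j$, and restores total probability one through factors $e^{-\lambda/c_j}$. They show, by mirror descent and also directly, that the additive loss against expert $j$ is $O(\frac{c_j}\epsilon\log\frac1{\epsilon\pi_j})$ for a prior $\pi$. A suitable prior recovers the Blum–Hartline bound when the range is known. On an unbounded grid, however, any prior has $\pi_j\to0$, so reaching $O(h)$ from this bound takes a further device such as restarting.

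We take the form of our weights from [7]. Implicit normalization appears earlier in Audibert and Bubeck [1]. The quantity we telescope is a version of the dual potential for weighted entropy, and related potentials are used in [11, 3]. Our contribution is to put these weights on the measure $dp/p$, cut off at the highest bid so far, and to analyze them directly. The potential is then the mean offer plus the normalizing constant. No grid, coupling, regret theorem, or second-order estimate is needed, and the unknown range costs one term in a telescoping sum.

## 3 A Near-Optimal Auction for an Unknown Range

Let $h_i$ be the highest of the first $i$ bids, and let $N_i(p)$ be the number of these bids that are at least $p$. Fix $0<\epsilon\le1$.

**Definition 2.** *The Scale-Free Auction,* SF*, offers the first bidder price $0$. For $i\ge1$, it offers bidder $i+1$ a price drawn from the density*
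$$f_i(p)=\frac1p\,\exp\Big(\epsilon N_i(p)-\frac{\lambda_i}{p}\Big),\qquad 0<p\le h_i,$$
*where $\lambda_i>0$ is chosen so that $f_i$ integrates to $1$.*

There is exactly one such $\lambda_i$. Indeed, $f_i\le e^{\epsilon i}/\lambda_i$, so the integral is finite and continuous in $\lambda_i>0$, and it decreases strictly to $0$ as $\lambda_i\to\infty$. It tends to infinity as $\lambda_i\to0$, because $\int_0^{h_i}dp/p$ diverges.

The idea is to watch the mean offer. A bid multiplies the weight of every price it would accept by $e^\epsilon$, which raises the mean by exactly $e^\epsilon-1$ times the bidder's expected payment. Renormalizing then lowers the mean by at least as much as it raises $\lambda$. So, apart from the effect of new highest bids, all growth in $\lambda$ is paid for by profit.

**Lemma 3.1.** *The expected profit $R$ of* SF *satisfies $\lambda_n\le e^\epsilon(\epsilon R+h)$.*

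*Proof.* Let $m_i=\int_0^{h_i}p f_i(p)\,dp$, let $r_i$ be the expected payment of bidder $i$, and set $h_0=\lambda_0=m_0=0$. Fix $i\ge1$ and consider the function
$$w(p)=\exp\big(\epsilon N_i(p)-\lambda_{i-1}/p\big),\qquad 0<p\le h_i,$$
which has the new counts but the old $\lambda$. Since $e^x\ge1+x$,
$$w(p)=p\,e^{(\lambda_i-\lambda_{i-1})/p}f_i(p)\ \ge\ (p+\lambda_i-\lambda_{i-1})\,f_i(p).$$
On the other hand, for $p\le h_{i-1}$ the value $w(p)$ is $e^\epsilon pf_{i-1}(p)$ if $p\le b_i$, and $pf_{i-1}(p)$ otherwise. For $h_{i-1}<p\le h_i$ we have $N_i(p)=1$, so $w(p)\le e^\epsilon$. Integrating gives
$$m_i+\lambda_i-\lambda_{i-1}\ \le\ \int_0^{h_i}w(p)\,dp\ \le\ m_{i-1}+(e^\epsilon-1)\,r_i+e^\epsilon(h_i-h_{i-1}).\tag{3.1}$$
Sum over $i$, and use $m_n\ge0$ and $e^\epsilon-1\le\epsilon e^\epsilon$. □

It remains to observe that a profitable price forces $\lambda_n$ to be large.

**Theorem 3.1.** *On every input, the expected profit of* SF *is at least*
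$$e^{-2\epsilon}\,\mathrm{OPT}-\frac h\epsilon\Big(1+\ln\frac1\epsilon\Big).$$

*Proof.* Write $\mathrm{OPT}=kb$ with $b=b_{(k)}\le h$. Every $p\le b$ has $N_n(p)\ge k$, so
$$1\ \ge\ \int_{e^{-\epsilon}b}^{b}f_n(p)\,dp\ \ge\ \epsilon\,\exp\big(\epsilon k-e^\epsilon\lambda_n/b\big).$$
Take logarithms, multiply by $b$, and apply Lemma 3.1:
$$\epsilon\,\mathrm{OPT}\ \le\ e^\epsilon\lambda_n+h\ln\tfrac1\epsilon\ \le\ e^{2\epsilon}\big(\epsilon R+h+h\ln\tfrac1\epsilon\big).$$
Dividing by $\epsilon e^{2\epsilon}$ gives the claim. □

Given $\beta>1$, take $\epsilon=\min\{1,\frac12\ln\beta\}$. The expected profit is then at least $\mathrm{OPT}/\beta-\gamma h$ with $\gamma=\frac1\epsilon(1+\ln\frac1\epsilon)$, which is $O(\frac1{\beta-1}\log\frac1{\beta-1})$ as $\beta\to1$. This completes the proof of the Blum–Hartline theorem in its refined form.

### 3.1 Remarks on the auction

*Constants.* With $\epsilon=\ln2$, SF earns at least $\mathrm{OPT}/4-2h$. With the example parameters of [5], the proof given there for an unknown range yields $\mathrm{OPT}/4-3h$.

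*Adaptive bids.* The proof bounds $\sum_i r_i$ for each bid sequence separately. If offers are drawn with fresh randomness, the theorem therefore also holds when bids depend on earlier offers, with OPT and $h$ replaced by their expectations (assumed finite).

*Computation.* The density $f_i$ has at most $i$ pieces, each a multiple of $e^{-\lambda_i/p}/p$, and $\lambda_i$ need not be exact. It is enough to find by bisection some $\lambda_i\ge\lambda_{i-1}$ with $1\le\int f_i\le e^\epsilon$, and to sample in proportion to $f_i$. Such a value exists because the integral is at least $1$ at $\lambda_{i-1}$. Then (3.1) holds with $e^\epsilon r_i$ in place of $r_i$, and the proof of Theorem 3.1 starts from $e^\epsilon$ in place of $1$. The ratio becomes $e^{3\epsilon}$ and the additive loss grows by at most $h$.

## 4 Online Posted Prices

In the *posted-price* problem the seller learns only whether each offer was accepted. As in [5], we assume here that the values $b_i$ are fixed in advance and that the upper bound $h$ is known. No lower bound on the values is needed. For values in $[1,h]$, Blum and Hartline obtain additive loss $O(h\log\log h)$. Bubeck et al. [7] obtain roughly $p^*\log h$, where $p^*$ is the optimal price, which is incomparable with the bound below.

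We use the importance-weighted scores and second-moment estimate of Exp3 [2]. As in [5], exploration is geometric, but ours is proportional to the square root of the price. This makes the exploration probabilities and the ranges of the estimated gains both summable. Fix $0<\epsilon<1$, put $\rho=e^{-\epsilon/2}$, and for $j=0,1,2,\dots$ define
$$p_j=h\rho^{2j},\qquad u_j=(1-\rho)\rho^j,\qquad c_j=p_j/u_j.$$
Then $\sum_ju_j=1$. Since $1-\rho\ge\epsilon/3$, we also have $c_j\le3h/\epsilon$ and $\sum_jc_j\le9h/\epsilon^2$.

**Definition 3.** *The posted-price mechanism* PP *keeps scores $s_i(j)$, starting from $s_0(j)=0$, and probabilities*
$$x_i(j)=\epsilon\,\exp\Big(\frac{\epsilon s_i(j)-\lambda_i}{c_j}\Big),$$
*where $\lambda_i>0$ makes them sum to $1$. For each bidder $i$:*

1. *Offer $p_j$ with probability $q_i(j)=(1-\epsilon)x_{i-1}(j)+\epsilon u_j$.*
2. *Let $g_i(j)=p_j/q_i(j)$ if $p_j$ was offered and accepted, and $g_i(j)=0$ otherwise.*
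3. *Set $s_i(j)=s_{i-1}(j)+g_i(j)$.*

The number $\lambda_i$ exists as before: only finitely many scores are nonzero, the terms $e^{-\lambda/c_j}\le c_j/\lambda$ are summable, and their sum diverges as $\lambda\to0$.

**Theorem 4.1.** *For values in $(0,h]$, the expected profit $R$ of* PP *is at least*
$$(1-3\epsilon)\,\mathrm{OPT}-\frac{3h}{\epsilon^2}\Big(3+\ln\frac1\epsilon\Big).$$

*Proof.* Let $m_i=\sum_jc_jx_i(j)$. By $e^x\ge1+x$,
$$m_0+\lambda_0\le\sum_jc_jx_0(j)\,e^{\lambda_0/c_j}=\epsilon\sum_jc_j\le9h/\epsilon.$$
Fix $i\ge1$ and put $y_j=\epsilon g_i(j)/c_j$, so that $0\le y_j\le\epsilon u_j/q_i(j)\le1$. Using in turn $e^x\ge1+x$, the bound $e^y\le1+y+y^2$ on $[0,1]$, and $x_{i-1}(j)\le q_i(j)/(1-\epsilon)$, we get
$$\begin{aligned}
m_i+\lambda_i-\lambda_{i-1}
&\le\sum_jc_jx_i(j)\,e^{(\lambda_i-\lambda_{i-1})/c_j}=\sum_jc_jx_{i-1}(j)\,e^{y_j}\\
&\le m_{i-1}+\epsilon\sum_jx_{i-1}(j)\,g_i(j)\,(1+y_j)\\
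&\le m_{i-1}+\frac{\epsilon}{1-\epsilon}\sum_j\big(q_i(j)+\epsilon u_j\big)\,g_i(j).
\end{aligned}$$
Here $\sum_jq_i(j)g_i(j)$ is the payment of bidder $i$. Given the past, $g_i(j)$ has mean $p_j$ if $p_j\le b_i$ and $0$ otherwise, so $\mathbf E[s_n(j)]=p_jN_n(p_j)\le\mathrm{OPT}$. Summing over $i$ and taking expectations gives
$$\mathbf E[\lambda_n]\le\frac{9h}\epsilon+\frac\epsilon{1-\epsilon}\,(R+\epsilon\,\mathrm{OPT}).\tag{4.1}$$

Now let $p_j$ be the largest grid price not above the optimal price. Then $\mathbf E[s_n(j)]\ge e^{-\epsilon}\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. From $x_n(j)\le1$ we have $\epsilon s_n(j)\le\lambda_n+\frac{3h}\epsilon\ln\frac1\epsilon$. Together with (4.1), this yields
$$(1-\epsilon)\,\mathrm{OPT}\le\frac{R+\epsilon\,\mathrm{OPT}}{1-\epsilon}+\frac{3h}{\epsilon^2}\Big(3+\ln\frac1\epsilon\Big).$$
The theorem follows because $(1-\epsilon)^2-\epsilon\ge1-3\epsilon$. □

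## 5 Conclusions and Open Problems

The Blum–Hartline theorem reduces to two bounds on the normalizing constant $\lambda_n$. Profit bounds it from above because the mean offer cannot be negative, and OPT bounds it from below because no interval can have probability more than one. Two questions about this approach remain.

1. The term $\ln\frac1\epsilon$ in Theorem 3.1 enters only through the width of the interval below the optimal price. An additive loss of $\Omega(h/\epsilon)$ is necessary (see [7, Section 1.3]). Can an equally short argument achieve $O(h/\epsilon)$?
2. Can a potential of this kind compete with a price that changes over time, charging each interval only for its own highest bid? Blum and Hartline ask for such a bound in connection with attribute auctions.
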